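# Median, mean and worst-case complexity over constraint thresholds in difference-of-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for feasible approximate KKT points of nonconvex problems usually rest on a quantitative constraint qualification. We assume a strictly feasible starting point instead, and ask how the cost is distributed as the right-hand side of the constraints ranges over an interval. For difference-of-convex problems with composite constraints, we give a deterministic level-raising method with a switching proximal gradient inner solver. The number of outer iterations it needs to find an $\varepsilon$-KKT point has median $O(\varepsilon^{-2})$, mean $O(\varepsilon^{-3})$ and maximum $O(e^{\Delta/\varepsilon})$, where $\Delta$ bounds the initial objective gap. Outside a fraction $\delta$ of the thresholds, it is $O(\delta^{-1}\varepsilon^{-2})$. The constants depend on neither the dimension nor the number of constraints. We prove that no randomized first-order method improves any of the three orders, even for one smooth constraint. The quantile bound is sharp simultaneously for all $\delta\in[e^{-\Delta/(2\varepsilon)},1/2]$.

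**MSC Code:** 65Y20, 68Q25, 90C26, 90C31

## 1. Introduction

We study the family of difference-of-convex (DC) problems
$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad&F(x):=f(x)+P_1(x)-P_2(x)\\
\text{s.t.}\quad&G_i(x):=g_i(x)+Q_{i1}(x)-Q_{i2}(x)\le\nu,\qquad i\in[m],
\end{aligned}\tag{P$_\nu$}
$$
indexed by a threshold $\nu\in[0,1]$. We write $G:=\max_iG_i$ and assume the following throughout.

**Assumption 1.1.**

(i) The gradients of $f$ and $g_i$ are $L$-Lipschitz, where $L>0$.

(ii) The functions $P_1,P_2,Q_{i1},Q_{i2}:\mathbb R^n\to\mathbb R$ are convex.

(iii) A point $x^0$ with $G(x^0)\le-1$ is given. The set $\Omega:=\{x:G(x)\le1,\ F(x)\le F(x^0)\}$ is bounded, and $F\ge F(x^0)-\Delta$ on $\Omega$ for a known $\Delta>0$.

The margin in (iii) is a normalization, because the constraints can be multiplied by a positive constant. Some strict margin is necessary: the problem $\min\{x:x^2\le0\}$ has no $\varepsilon$-KKT point, in the sense of Definition 2.1, for any $\varepsilon<1$.

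Liu, Zhang and Yang [1] solve (P$_0$) by applying a switching proximal gradient (SPG) method to convex surrogates. They reach an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ outer iterations and $O(\varepsilon^{-4})$ component updates, provided that all surrogates have Slater points with a common margin. They point out that their experiments do not verify this condition, although the starting point is strictly feasible [1, Remark 2.2]. Whether the condition holds depends on the threshold.

**Example 1.1 (Isolated bad thresholds).** The SCAD constraint of [1, Section 5.2] charges $3$ for each large entry of $x$. If the budget is $3k$, a point with $k$ large entries and no other nonzero entry is an active local minimizer of the constraint. The surrogate at that point has no Slater point. The experiments in [1] avoid these budgets.

**Example 1.2 (An interval of bad thresholds).** Whitney's construction [2] gives a function $g$ on $\mathbb R^3$ with Lipschitz gradient whose critical values contain $[0,1]$. At a critical point with $g(x)=\nu$, a quadratic upper model of $g$ is nowhere below $\nu$. Thus the surrogate Slater condition can fail at every threshold.

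These examples suggest a question. *If only a strictly feasible point is known, what does an $\varepsilon$-KKT point cost at a typical threshold, on average over thresholds, and at the worst threshold?*

The polynomial KKT guarantees in [1, 3, 4, 5] have constants that depend on a Slater margin or on a multiplier bound. Without a constraint qualification, polynomial bounds are known for approximate Fritz John points [5, 6, 7], and for KKT points that may violate the constraints by $\varepsilon$ [8]. Hinder and Ye [6] observe that level sets of the logarithmic barrier allow exponentially small slacks. They show that this can make a fixed-step method exponentially slow, and they avoid the difficulty for Fritz John points.

Results on generic thresholds are mostly qualitative. Sard's theorem gives regularity for almost every right-hand side when the order of smoothness grows with the dimension [9]. For definable data only finitely many thresholds are singular, but their number can be exponential in the dimension [10]. Clarke [11] uses monotonicity of the optimal value to obtain multipliers at global minimizers for almost every right-hand side. These results do not give a dimension-free iteration bound.

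We answer the question up to constant factors. For $\nu$ uniform on $[0,1]$, the optimal number of outer iterations, each of which evaluates the smooth data once, is as follows.

| Statistic over $\nu$ | Optimal order |
|---|---|
| median | $\Theta(\varepsilon^{-2})$ |
| $(1-\delta)$-quantile, $e^{-\Delta/(2\varepsilon)}\le\delta\le1/2$ | $\Theta(\delta^{-1}\varepsilon^{-2})$ |
| mean | $\Theta(\varepsilon^{-3})$ |
| maximum | $\Theta(e^{\Delta/\varepsilon})$ |

The result has two parts. First, one deterministic method attains all four upper bounds (Theorem 4.1). On any prescribed fraction of the thresholds smaller than one, it recovers both the outer and the inner order of [1] with no constraint qualification. Second, matching lower bounds hold for all randomized first-order methods (Theorem 5.1). The mean is a smoothed complexity in the sense of [12]. It exceeds the median by a factor $1/\varepsilon$ because a single instance can be hard at $\Theta(1/\varepsilon)$ dyadic scales of the threshold, with all scales sharing the same decrease of the objective. We know of no earlier tight bounds on this distribution.

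Several ingredients are borrowed. Raising the constraint level so that the current point becomes a Slater point is due to Boob, Deng and Lan [4], and the inner solver is that of [1]. Our count of bad thresholds is an algorithmic counterpart of Clarke's argument, and our last phase is analyzed with a logarithmic barrier. The lower bound uses a chain in the style of [13], hidden at random as in [13, 14].

Section 2 fixes the notation and recalls the inner solver. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[k]:=\{1,\dots,k\}$ and $[a]_+:=\max\{a,0\}$. The accuracy satisfies $0<\varepsilon\le1$. We use the stationarity notion of [1, Definition 2.2].

**Definition 2.1.** A point $x$ is an *$\varepsilon$-KKT point* of (P$_\nu$) if there are $z\in\mathbb R^n$, $\lambda\in\mathbb R^m_+$, $p_1\in\partial P_1(z)$, $p_2\in\partial P_2(x)$, $q_{i1}\in\partial Q_{i1}(z)$ and $q_{i2}\in\partial Q_{i2}(x)$ such that
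$$
\Big\|\nabla f(z)+p_1-p_2+\sum_i\lambda_i\big(\nabla g_i(z)+q_{i1}-q_{i2}\big)\Big\|\le\varepsilon,
$$
$$
G(z)\le\nu,\qquad \sum_i\lambda_i\big(\nu-G_i(z)\big)\le\varepsilon,\qquad\|z-x\|\le\varepsilon .
$$

Fix Borel selections $\xi(x)\in\partial P_2(x)$ and $\zeta_i(x)\in\partial Q_{i2}(x)$ that do not depend on $\nu$. At a center $x$, define
$$
\begin{aligned}
\Phi_x(z)&:=f(x)+\langle\nabla f(x)-\xi(x),z-x\rangle+\tfrac L2\|z-x\|^2+P_1(z)-P_2(x),\\
\Psi_{i,x}(z)&:=g_i(x)+\langle\nabla g_i(x)-\zeta_i(x),z-x\rangle+\tfrac L2\|z-x\|^2+Q_{i1}(z)-Q_{i2}(x).
\end{aligned}
$$
These functions are $L$-strongly convex. They majorize $F$ and $G_i$, with equality at $z=x$. For a level $\ell\ge G(x)$, let $\hat x$ be the unique solution of
$$
\min_z\ \Phi_x(z)\quad\text{s.t.}\quad\Psi_{i,x}(z)\le\ell,\quad i\in[m].\tag{2.1}
$$

Since $\Omega$ is compact, some $M>0$ bounds $\|\nabla f(x)\|+\|p_1\|+\|p_2\|$ and $\|\nabla g_i(x)\|+\|q_{i1}\|+\|q_{i2}\|$ for all $x\in\Omega$ and all subgradients at $x$. Let $M'$ bound the subgradients of $P_1$ and $Q_{i1}$ within distance $2M/L$ of $\Omega$, and set $\hat M:=3M+M'$. We take these bounds as known.

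SPG with tolerance $\tau$ starts at $z^0=x$. If $\max_i\Psi_{i,x}(z^t)\le\ell+\tau$, it takes a proximal gradient step on $\Phi_x$. Otherwise it takes one on a most violated constraint. The stepsize is $2/(L(t+2))$, and each such *component update* uses the proximal map of $P_1$ or of one $Q_{i1}$. The output is the average, with weights $t+1$, of the iterates at which an objective step was taken.

**Lemma 2.1 ([1, Theorem 3.1]).** *Let $x\in\Omega$, $\ell\ge G(x)$ and $\tau>0$. After $\lceil8\hat M^2/(L\tau)\rceil$ component updates, SPG applied to (2.1) returns $y$ with*
$$
\max_i\Psi_{i,x}(y)\le\ell+\tau,\qquad\Phi_x(y)\le\Phi_x(\hat x)+\tau .
$$

In the notation of [1], this is the case $\mu_i=L_i=L$, $t_0=0$ and $R=2M/L$, for which $A_0=0$ and $M_R\le\hat M$. That theorem needs no Slater point.

## 3. Algorithm

The method keeps a center $x$ and a level $b\ge G(x)$. It accepts a new center only if the objective decreases in proportion to the additional level used.

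### 3.1. A priced level step

Put $\kappa:=1+2L+2M$. For a price $\Lambda>0$ and $\theta\in(0,1/4]$, define
$$
\eta=\eta(\Lambda,\theta):=\frac{L}{2\kappa^2}\Big(\frac{\theta\varepsilon}{1+\Lambda}\Big)^2\le\frac1{16}\Big(\frac{\theta\varepsilon}{\Lambda}\Big)^2,\tag{3.1}
$$
where the inequality uses $\kappa^2\ge8L$. An *outer iteration* is one call of the following procedure.

**Algorithm 1.** $\mathrm{Step}(x,b,\Lambda,\theta)$

1. Apply Lemma 2.1 with $\ell=b+(1-\theta)\eta$ and $\tau=\theta\eta\min\{1,\Lambda\}$ to obtain $y$.
2. If $\Phi_x(y)\le F(x)-(1-2\theta)\Lambda\eta$, report *descent* to $y$. Otherwise report a *certificate*.

A certificate is valid for a whole interval of thresholds.

**Lemma 3.1 (Descent or an interval of KKT guarantees).** *Let $x\in\Omega$, $G(x)\le b$ and $b+\eta\le1$.*

*(i) In the case of descent, $G(y)\le b+\eta$, $F(y)\le F(x)-(1-2\theta)\Lambda\eta$ and $y\in\Omega$.*

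*(ii) In the case of a certificate, $x$ is an $\varepsilon$-KKT point of (P$_\nu$), with $\|\lambda\|_1\le\Lambda$, whenever*
$$
b+\eta\le\nu\le b+(1-\theta)\varepsilon/\Lambda .
$$

*Proof.* Part (i) follows from majorization and $\ell+\tau\le b+\eta$.

For (ii), note that $\Psi_{i,x}(x)\le\ell-(1-\theta)\eta$. Thus $x$ is a Slater point of (2.1), and a KKT multiplier $\lambda$ exists. The Lagrangian $\Phi_x+\sum_i\lambda_i(\Psi_{i,x}-\ell)$ is $L(1+\|\lambda\|_1)$-strongly convex and attains its minimum $\Phi_x(\hat x)$ at $\hat x$. Evaluating it at $x$ and writing $d:=\hat x-x$, we get
$$
(1-\theta)\eta\|\lambda\|_1+\frac L2(1+\|\lambda\|_1)\|d\|^2\le F(x)-\Phi_x(\hat x)\le(1-\theta)\Lambda\eta .
$$
The last inequality holds because the descent test failed and $\Phi_x(y)\le\Phi_x(\hat x)+\theta\Lambda\eta$. Consequently,
$$
\|\lambda\|_1\le\Lambda,\qquad(1+\|\lambda\|_1)\|d\|\le\sqrt{2\Lambda(1+\Lambda)\eta/L}\le\theta\varepsilon/\kappa.\tag{3.2}
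$$

We verify Definition 2.1 with $z=\hat x$, following the transfer argument of [1, Lemma 4.1]. By (3.2), $\|d\|\le\varepsilon\le1$. Majorization gives $G(\hat x)\le\ell\le\nu$ and $F(\hat x)\le F(x)$, so $\hat x\in\Omega$. Stationarity in (2.1) reads
$$
0=\nabla f(x)+Ld+p_1-\xi(x)+\sum_i\lambda_i\big(\nabla g_i(x)+Ld+q_{i1}-\zeta_i(x)\big)
$$
for some $p_1\in\partial P_1(\hat x)$ and $q_{i1}\in\partial Q_{i1}(\hat x)$. Hence, with $p_2=\xi(x)$ and $q_{i2}=\zeta_i(x)$, the residual in Definition 2.1 is at most $2L(1+\|\lambda\|_1)\|d\|\le\varepsilon$.

Finally, smoothness of $g_i$ and the subgradient inequality for $Q_{i2}$ at $\hat x$ give
$$
\Psi_{i,x}(\hat x)-G_i(\hat x)\le L\|d\|^2+\langle\zeta_i(\hat x)-\zeta_i(x),d\rangle\le\kappa\|d\| .
$$
Since $\lambda_i\Psi_{i,x}(\hat x)=\lambda_i\ell$, we conclude that
$$
\sum_i\lambda_i\big(\nu-G_i(\hat x)\big)\le\|\lambda\|_1(\nu-\ell)+\kappa\|\lambda\|_1\|d\|\le\Lambda(\nu-b)+\theta\varepsilon\le\varepsilon.\qquad\square
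$$

### 3.2. Level-raising switching proximal gradient method

A sweep uses a fixed price. It raises the level slightly after a descent and by much more after a certificate. The threshold affects only the moment at which the sweep stops.

**Algorithm 2.** $\mathrm{Sweep}(\nu,\Lambda)$, for $\Lambda\ge1$

1. Set $\eta=\eta(\Lambda,1/4)$, $w=\varepsilon/(2\Lambda)$, $x=x^0$ and $b=-\eta$.
2. While $b+\eta\le\nu$, call $\mathrm{Step}(x,b,\Lambda,1/4)$.
   - On descent, set $x\leftarrow y$ and $b\leftarrow b+\eta$.
   - On a certificate, return $x$ if $\nu\le b+3w/2$. Otherwise set $b\leftarrow b+w$.
3. Report failure.

The full method doubles the price after each failure. If all sweeps fail, a last phase ties the price to the remaining slack $s=\nu-b$. Set
$$
U:=\Delta/\varepsilon,\qquad\theta(s):=\tfrac18\min\{1,(e^Us)^{-1/4}\},
$$
and let $J$ be the least nonnegative integer with $2^J\ge\varepsilon^2e^U$.

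**Algorithm 3.** Level-raising switching proximal gradient method

1. For $j=0,\dots,J$, run $\mathrm{Sweep}(\nu,2^j)$. If it returns a point, return that point.
2. Set $x=x^0$ and $s=1$. Repeatedly call $\mathrm{Step}(x,\nu-s,\Lambda,\theta)$ with $\theta=\theta(s)$ and $\Lambda=(1-\theta)\varepsilon/s$.
   - On descent, set $x\leftarrow y$ and $s\leftarrow s-\eta(\Lambda,\theta)$.
   - On a certificate, return $x$.

## 4. Convergence analysis

In this section, constants in $O(\cdot)$ depend only on $L$, $M$ and $\Delta$, and also on $\hat M$ when component updates are counted. We first show that a sweep fails for few thresholds.

**Proposition 4.1 (One sweep).** *Algorithm 2 takes $O(\Lambda\varepsilon^{-2})$ outer iterations and $O(\Lambda^3\varepsilon^{-4})$ component updates. Any point it returns is a feasible $\varepsilon$-KKT point of (P$_\nu$). The set of $\nu\in[0,1]$ for which it fails has measure at most $2\Delta/\Lambda$.*

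*Proof.* By (3.1), $\eta\le w/2\le1$. Hence $x\in\Omega$ and $G(x)\le b$ hold initially, and Lemma 3.1(i) preserves them. Since $3w/2=(3/4)\varepsilon/\Lambda$, Lemma 3.1(ii) shows that a returned point is correct.

Consider a reference run in which the loop condition is $b+\eta\le1$ and every certificate is followed by $b\leftarrow b+w$. This run does not depend on $\nu$. For every $\nu\in[0,1]$, the calls made by Algorithm 2 form an initial segment of it.

In the reference run, each descent lowers $F$ by at least $\Lambda\eta/2$. There are therefore at most $2\Delta/(\Lambda\eta)$ descents, and there are at most $1+1/w$ certificates. Since $1/\eta\le128\kappa^2\Lambda^2/(L\varepsilon^2)$, the number of calls is $O(\Lambda\varepsilon^{-2})$. Each call has $\tau=\eta/4$ and costs $O(\Lambda^2\varepsilon^{-2})$ updates.

It remains to locate the failures. The first loop test succeeds because $\nu\ge0$. After a certificate that does not return, the new level satisfies $\nu>b+w/2\ge b+\eta$, so the next test also succeeds. Thus failure occurs only directly after a descent, and then $\nu\in[b,b+\eta)$ for the new level $b$. Each descent of the reference run contributes one such interval. Their total length is at most $2\Delta/\Lambda$. $\square$

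We next bound the last phase at every threshold.

**Proposition 4.2 (Last phase).** *For every $\nu\in[0,1]$, step 2 of Algorithm 3 returns a feasible $\varepsilon$-KKT point of (P$_\nu$) within $O(e^U)$ outer iterations.*

*Proof.* Initially $G(x^0)\le\nu-1$. For $0<s\le1$, (3.1) gives $\eta\le\frac1{16}(\theta s/(1-\theta))^2\le\theta s$. Hence $s$ stays positive, $G(x)\le\nu-s$ is preserved, and Lemma 3.1 applies to every call. Since $s=(1-\theta)\varepsilon/\Lambda$, any certificate covers $\nu$.

We first bound $s$ from below. In a descent from $s$ to $s'=s-\eta$, we have $\ln(s/s')\le\eta/((1-\theta)s)$. The objective therefore decreases by at least
$$
(1-2\theta)(1-\theta)\frac{\varepsilon\eta}s\ge(1-4\theta(s))\,\varepsilon\ln\frac s{s'}\ge\varepsilon\int_{s'}^s\big(1-4\theta(\sigma)\big)\frac{d\sigma}\sigma,
$$
because $\theta(\cdot)$ is nonincreasing. Summing shows that every visited slack $s$ satisfies
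$$
\int_s^1\big(1-4\theta(\sigma)\big)\frac{d\sigma}\sigma\le U .
$$
The integral over $[e^{-U},1]$ is at least $U-\frac12\int_0^\infty e^{-u/4}du=U-2$. Below $e^{-U}$ we have $1-4\theta=1/2$. Hence $s\ge\underline s:=e^{-U-4}$.

We now count the descents. On $[\underline s,1]$ we have $\theta(s)^{-2}\le64(s/\underline s)^{1/2}$, so
$$
\frac1\eta\le\frac{4\kappa^2}{L\theta(s)^2}\big(\varepsilon^{-2}+s^{-2}\big)\le\frac{256\kappa^2}{L\sqrt{\underline s}}\big(\varepsilon^{-2}+s^{-3/2}\big).
$$
The last expression decreases in $s$, so its integral over each interval $[s',s]$ is at least one. The number of descents is thus at most its integral over $[\underline s,1]$, which is $O(\varepsilon^{-2}e^{U/2}+e^U)$. Finally, $\varepsilon^{-2}=U^2/\Delta^2\le8e^{U/2}/\Delta^2$. $\square$

The two propositions combine to give all the upper bounds.

**Theorem 4.1 (Complexity over thresholds).** *Under Assumption 1.1, Algorithm 3 returns a feasible $\varepsilon$-KKT point of (P$_\nu$) for every $\nu\in[0,1]$. Its number $N(\nu)$ of outer iterations satisfies:*

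*(i) $N(\nu)=O(e^{\Delta/\varepsilon})$ for every $\nu$;*

*(ii) for every $\delta\in(0,1]$, $N(\nu)=O(\delta^{-1}\varepsilon^{-2})$ outside a set of measure at most $\delta$;*

*(iii) $\int_0^1N(\nu)\,d\nu=O(\varepsilon^{-3})$.*

*If $\delta\ge2\Delta\varepsilon^{-2}e^{-\Delta/\varepsilon}$, then outside the set in (ii) the method uses $O(\delta^{-3}\varepsilon^{-4})$ component updates.*

*Proof.* Correctness follows from Propositions 4.1 and 4.2. Since $2^J\le\max\{1,2\varepsilon^2e^U\}$, all sweeps together take $O(2^J\varepsilon^{-2})=O(e^U)$ outer iterations. With Proposition 4.2, this proves (i).

For (ii), let $j\ge0$ be least with $2^j\ge2\Delta/\delta$, so that $2^j=O(1/\delta)$. If $j\le J$, sweep $j$ succeeds outside a set of measure at most $\delta$. Sweeps $0,\dots,j$ take $O(2^j\varepsilon^{-2})$ outer iterations and $O(8^j\varepsilon^{-4})$ updates. This case includes the range of $\delta$ in the last assertion. If $j>J$, then $e^U\le2^j\varepsilon^{-2}$, and (ii) follows from (i).

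For (iii), sweep $j\ge1$ runs only where sweep $j-1$ fails, which is a set of measure at most $4\Delta2^{-j}$. Each sweep therefore contributes $O(\varepsilon^{-2})$ to the integral. The last phase contributes $O(2^{-J}e^U)=O(\varepsilon^{-2})$. Since $J\le1+2\Delta/\varepsilon$, the total is $O(\varepsilon^{-3})$. $\square$

**Remark 4.1 (A fixed problem).** Apply (ii) with $\varepsilon=2^{-k}$ and $\delta=k^{-2}$. By the Borel–Cantelli lemma, for any fixed data and almost every $\nu$, an $\varepsilon$-KKT point is found in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ outer iterations for all small $\varepsilon$. This includes Example 1.2.

**Remark 4.2 (Separate thresholds).** Suppose that Assumption 1.1 holds with $G\le2$ in the definition of $\Omega$. Write a threshold vector in $[0,1]^m$ as $\bar\nu+s\mathbf 1$, where $s$ is its least entry, and run Algorithm 3 on the constraints $G_i-\bar\nu_i\le s$. The cube is covered by the $m$ unit-volume prisms $\{\bar\nu+s\mathbf 1:\bar\nu\in[0,1]^m,\ \bar\nu_j=0,\ s\in[0,1]\}$. By Fubini's theorem, the exceptional measure in (ii) and the mean in (iii) grow by at most a factor $m$.

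## 5. Lower bounds

A *smooth instance* has $m=1$ and $P_1=P_2=Q_{11}=Q_{12}=0$. We write $g=g_1$. A *first-order method* knows $\nu$, $\varepsilon$, $x^0$ and the problem constants. It chooses query points anywhere in $\mathbb R^n$, as measurable functions of these data, a random seed and earlier answers. Each answer consists of the values and gradients of $f$ and $g$.

Let $N(\nu)$ now be the index of the first query that is an $\varepsilon$-KKT point of (P$_\nu$). The method need not recognize this point. Algorithm 3 is such a method, with one query per outer iteration.

The hard objective depends on one coordinate $t$. Over a first range of $t$, the slack decays exponentially and complementarity fails. Over a second range, the constraint is homogeneous up to an additive constant, and stationarity fails. Beyond both, feasibility requires knowing the end of a hidden chain whose length depends on $\nu$.

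### 5.1. A hidden chain

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Let
$$
\varphi(s):=\int_{-\infty}^s[3-|\sigma|]_+\,d\sigma\in[0,9],\qquad\psi(s):=\frac{s^2}2-\varphi(s)+\frac{27}4 .
$$
Direct calculation shows that $\psi$ is convex, that $\psi(s)=(s-3/2)^2$ on $[0,3]$, and that $\psi'\le-1$ on $(-\infty,1]$.

Take integers $n_0>T\ge2$ and an injection $\pi:[T]\to[n_0]$. For $u=(q,v)\in\mathbb R^{n_0}\times\mathbb R^{n_0}$, put $\bar q_0:=1$, $\bar q_j:=\sqrt T\,q_{\pi(j)}$ and $\bar v:=v_{\pi(T)}$. Define
$$
W_0(u):=\frac1T\sum_{j=1}^T\chi(\bar q_{j-1})\varphi(\bar q_j)+\chi\Big(\frac1T\sum_{j=1}^T\chi(\bar q_j)\Big)\varphi(\bar v),
$$
$$
W(u):=\big(1-\chi(\|u\|/R)\big)W_0(u),\qquad h(u):=\frac12\|u\|^2+\frac{27}2-W(u).
$$

Each of the two averages in $W_0$ has at most $T$ nonzero partial derivatives. Each of these is $T^{-1/2}$ times a bounded Lipschitz function of at most three consecutive $\bar q_j$. So both averages are bounded and have bounded Lipschitz gradients, uniformly in $T$ and $n_0$. By the product and chain rules, an absolute constant $C_0\ge1$ bounds $|W|$, $\|\nabla W\|$ and the Lipschitz constant of $\nabla W$ for every $R\ge1$. We fix
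$$
R:=2C_0+2,\qquad C_1:=27+C_0R,\qquad E(u):=2h(u)-\langle\nabla h(u),u\rangle .
$$

Let $h^{(k)}$ be obtained from $h$ by replacing $W_0$ with $\frac1T\sum_{j\le k}\chi(\bar q_{j-1})\varphi(\bar q_j)$. It depends on $\pi$ only through $\pi(1),\dots,\pi(k)$.

**Lemma 5.1.** *The following hold for every $u=(q,v)$.*

*(i) $h(u)\ge0$. If $h(u)\le1/8$, then $\|v-\frac32e_{\pi(T)}\|\le1/2$, where $e_l$ is the $l$th coordinate vector.*

*(ii) $E(u)\le C_1$. Moreover, $E(u)\le C_1\|\nabla h(u)\|$ or $\|\nabla_qh(u)\|\ge T^{-1/2}$.*

*(iii) If $1\le k\le T/2$ and $|q_{\pi(j)}|\le\|q\|/(2R\sqrt T)$ for all $j\ge k$, then $h$ and $h^{(k)}$ have the same value and gradient at $u$.*

*Proof.* (i) Let $u^\perp$ collect the coordinates other than $q_{\pi(1)},\dots,q_{\pi(T)},v_{\pi(T)}$. Since $0\le\chi\le1$ and $\varphi\ge0$,
$$
h(u)\ge\bar h(u):=\frac12\|u^\perp\|^2+\frac1T\sum_{j=1}^T\psi(\bar q_j)+\psi(\bar v)\ge0 .
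$$
If $h(u)\le1/8$, then $\psi(\bar v)\le1/8$, which forces $\bar v\in[0,3]$. Hence $\|v-\frac32e_{\pi(T)}\|^2\le2\bar h(u)\le1/4$.

(ii) We have $E=27-2W+\langle\nabla W,u\rangle\le C_1$, because $W\ge0$ and $\nabla W$ vanishes for $\|u\|\ge R$. If $\|u\|\ge R/2$, then $\|\nabla h(u)\|\ge R/2-C_0=1$, and the first alternative holds. Assume now that $\|u\|<R/2$, so that $W=W_0$ near $u$.

Suppose that every $\bar q_j\ge1$. Then $h(u)=\bar h(u)$, and $h\ge\bar h$ implies $\nabla h(u)=\nabla\bar h(u)$. The convex function $\bar h$ vanishes at a point $u^*$ of norm $3/\sqrt2$. Thus $h(u)\le\langle\nabla h(u),u-u^*\rangle$, and
$$
E(u)\le\langle\nabla h(u),u-2u^*\rangle\le C_1\|\nabla h(u)\| .
$$

Otherwise let $j$ be the first index with $\bar q_j<1$. Then $\chi(\bar q_{j-1})=1$, and every term of $W_0$ is nondecreasing in $\bar q_j$. Therefore $\partial h/\partial q_{\pi(j)}\le T^{-1/2}\psi'(\bar q_j)\le-T^{-1/2}$.

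(iii) If $\|u\|\ge R$, the cutoff factor and its gradient vanish. If $\|u\|<R$, then $\bar q_j<1/2$ for all $j\ge k$ on a neighborhood of $u$. On that neighborhood, the terms of the first average with $j>k$ vanish. The second average is at most $(k-1)/T<1/2$, so the last term of $W_0$ vanishes too. $\square$

### 5.2. The hard instance

We combine chains of geometrically increasing lengths. Let $A,I\ge1$ be integers. For $i\in[I]$, set
$$
a_i:=2^{-i},\qquad T_i:=A^22^i,\qquad\beta_i:=\sqrt{a_i+1/I}.
$$
Then $\sum a_i\le1$ and $\sum\beta_i^2\le2$. Let $h_i$ and $E_i$ be the functions above for an injection $\pi_i:[T_i]\to[n_0]$, and put $B(v):=\frac12\|v\|^2\chi(\|v\|/(2R))$.

The variables are $t\in\mathbb R$ and $Y=(y_i,y_i')_{i\in[I]}$, where $y_i,y_i'\in\mathbb R^{n_0}$. For $t>0$, write
$$
u_i=(q_i,v_i):=\Big(\frac{y_i}{t\sqrt{a_i}},\frac{y_i'}{t\beta_i}\Big).
$$
Define the nonnegative function
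$$
\Gamma(t,Y):=\begin{cases}
t^2\sum_i\big[a_ih_i(u_i)+\beta_i^2B(v_i)\big],&t>0,\\[1mm]
\frac12\sum_i\big[\|y_i\|^2+(1+a_i/\beta_i^2)\|y_i'\|^2\big],&t\le0 .
\end{cases}
$$

None of the constants in the next lemma depends on the number $I$ of chains. This is what allows all scales to share one decrease of the objective.

**Lemma 5.2.**

*(i) $\nabla\Gamma$ is Lipschitz with an absolute constant, and $\Gamma\ge\frac12\|Y\|^2-Ct^2$ for an absolute constant $C$.*

*(ii) For $t\le0$, we have $\partial_t\Gamma=0$ and $\Gamma\le\frac12\|\nabla_Y\Gamma\|^2$.*

*(iii) For $t>0$, we have $\partial_t\Gamma\le4C_1A\|\nabla_Y\Gamma\|$.*

*Proof.* (i) Each $H\in\{h_1,\dots,h_I,B\}$ has the form $\frac12\|u\|^2+c-K(u)$. Here $c\in\{0,27/2\}$, $K$ vanishes for $\|u\|\ge2R$, and $\nabla K$ has an absolute Lipschitz constant. Set $\tilde H(t,u):=t^2H(u/t)$ for $t>0$ and $\tilde H(t,u):=\frac12\|u\|^2$ for $t\le0$.

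For $t>0$, the gradient of $t^2K(u/t)$ is $tD(u/t)$, where
$$
D(u):=\big(2K(u)-\langle\nabla K(u),u\rangle,\ \nabla K(u)\big).
$$
The map $D$ is bounded and Lipschitz, and it vanishes for $\|u\|\ge2R$. Hence $tD(u/t)$ is Lipschitz in $u$ with constant $\operatorname{Lip}D$, and in $t$ with constant $\sup\|D\|+2R\operatorname{Lip}D$. It tends to zero uniformly as $t\downarrow0$. So $\nabla\tilde H$ has an absolute Lipschitz constant. Also $\tilde H\ge\frac12\|u\|^2-t^2\sup|K|$. Now
$$
\Gamma(t,Y)=\sum_i\Big[\tilde h_i\big(\sqrt{a_i}\,t,\ y_i,\ \sqrt{a_i}\,y_i'/\beta_i\big)+\tilde B(\beta_it,\ y_i')\Big].
$$
This is a separable sum composed with a linear map of squared norm at most $3$, which proves (i).

(ii) For $t\le0$, $\Gamma$ is a quadratic form in $Y$ whose Hessian is at least the identity.

(iii) Let $\gamma_i$ be the norm of the gradient of $\Gamma$ in $(y_i,y_i')$, and let $\gamma:=\|\nabla_Y\Gamma\|$. We have
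$$
\nabla_{y_i}\Gamma=t\sqrt{a_i}\,\nabla_qh_i(u_i),\qquad\nabla_{y_i'}\Gamma=\frac{ta_i}{\beta_i}\nabla_vh_i(u_i)+t\beta_i\nabla B(v_i).
$$
The vector $\nabla B(v_i)$ is a nonnegative multiple of $v_i$. It is nonzero only if $\|v_i\|>R$, and then $\nabla_vh_i(u_i)=v_i$. So the last two terms do not cancel. Using $\beta_i\ge\sqrt{a_i}$, we obtain
$$
\gamma_i\ge\frac{ta_i}{\beta_i}\|\nabla h_i(u_i)\|,\qquad\gamma_i\ge t\sqrt{a_i}\,\|\nabla_qh_i(u_i)\|.\tag{5.1}
$$

Since $2B(v)\le\langle\nabla B(v),v\rangle$, differentiation in $t$ gives $\partial_t\Gamma\le\sum_ita_iE_i(u_i)$. We split this sum according to Lemma 5.1(ii). By (5.1) and Cauchy–Schwarz, the indices satisfying the first alternative contribute at most $C_1\sum_i\beta_i\gamma_i\le\sqrt2\,C_1\gamma$.

Every other index satisfies $\gamma\ge t\sqrt{a_i/T_i}=ta_i/A$. If $i^*$ is the least such index, these indices contribute at most $C_1t\sum_{i\ge i^*}a_i\le2C_1A\gamma$. Adding the two bounds proves (iii). $\square$

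We also need a slack that becomes exponentially small over an interval of fixed length.

**Lemma 5.3.** *For $0\le V\le\Delta/\varepsilon$, there is a nonincreasing $C^1$ function $X$ with $X=1$ on $(-\infty,-1]$ and $X=e^{-V}$ on $[0,\infty)$, such that $X'$ and $\varepsilon(\ln X)'$ are bounded by $C_\Delta$ and are $C_\Delta$-Lipschitz. The constant $C_\Delta$ depends only on $\Delta$.*

*Proof.* Solve $\phi'=\min\{(1+\phi)^2,\sqrt{(1+\phi)/\varepsilon}\}$ with $\phi(0)=0$. The solution reaches $V$ at a time
$$
S\le\int_0^V\Big((1+\sigma)^{-2}+\sqrt{\varepsilon/(1+\sigma)}\Big)d\sigma\le1+2\sqrt{1+\Delta}.
$$
We have $\phi''=2(1+\phi)^3$ while $(1+\phi)^3<1/\varepsilon$, and $\phi''=1/(2\varepsilon)$ afterwards. Thus $0\le\phi''\le2\min\{(1+\phi)^3,1/\varepsilon\}$ almost everywhere.

On $[0,S]$ it follows that $\varepsilon\phi'\le\sqrt{1+\Delta}$ and $\varepsilon\phi''\le2$. The first two derivatives of $e^{-\phi}$ are at most $3(1+\phi)^4e^{-\phi}$ in absolute value, which is bounded by an absolute constant. Take $X(t):=\exp\big(-\phi(S\chi(t+1))\big)$. $\square$

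For $0<p\le\Delta/10$, put
$$
V:=(\Delta-10p)/\varepsilon,\qquad r:=e^{-V},\qquad I:=\lfloor\log_2(8/r)\rfloor,
$$
and define
$$
\bar f(t,Y):=\varepsilon\ln X(t)-p\big(t-\tfrac12[t-8]_+^2\big),\qquad\bar g(t,Y):=\Gamma(t,Y)-X(t).
$$
By Lemmas 5.2 and 5.3, both gradients have a Lipschitz constant $L_0$ depending only on $\Delta$. Set
$$
\rho:=\min\{1,\sqrt{L/L_0}\},\qquad C_*:=10(2+4C_1+C_\Delta)/\rho^2 .
$$
For an integer $1\le A\le\Delta/(C_*\varepsilon)$, we choose
$$
p:=C_*A\varepsilon/10,\qquad\text{so that}\qquad r=\exp(C_*A-\Delta/\varepsilon).\tag{5.2}
$$
The hard instance is $f(x):=\bar f(\rho x)$ and $g(x):=\bar g(\rho x)$, with $\rho x^0=(-1,0)$.

This instance satisfies Assumption 1.1. Its gradients are $L$-Lipschitz, $g(x^0)=-1$, and $f(x^0)-\inf f=\varepsilon V+9.5p\le\Delta$. The condition $f\le f(x^0)$ bounds $t$, and then $g\le1$ bounds $Y$ by Lemma 5.2(i). On $\Omega$, smoothness and the global lower bounds on $f$ and $g$ give $\|\nabla f\|^2\le2L\Delta$ and $\|\nabla g\|^2\le4L$. We may therefore take $M=2\sqrt{L(1+\Delta)}$, independently of $\varepsilon$.

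### 5.3. Complexity of the hard instance

We first show that every approximate KKT point displays the last index of one particular chain.

**Lemma 5.4.** *Let $\varepsilon\le\min\{1,1/(2\Delta)\}$, $\nu\in[0,1]$ and $i:=\lfloor\log_2(8/(\nu+r))\rfloor\in[I]$. If $x$ is an $\varepsilon$-KKT point of (P$_\nu$), then the $y_i'$-block $\tilde y$ of $\rho x$ satisfies*
$$
\tilde y_{\pi_i(T_i)}\ge\|\tilde y\|/3>0 .
$$

*Proof.* Let $z$ and $\lambda$ be as in Definition 2.1, and write $\rho z=(t,Y)$ and $\gamma:=\|\nabla_Y\Gamma(t,Y)\|$. At this point,
$$
\lambda\gamma\le\frac\varepsilon\rho,\qquad\partial_t(\bar f+\lambda\bar g)\ge-\frac\varepsilon\rho,\qquad\lambda(\nu+X-\Gamma)\le\varepsilon.\tag{5.3}
$$

We first exclude $t\le0$. In that case, we claim that $\lambda-\varepsilon/X\le\varepsilon/(2\rho^2)$. This is clear if $\lambda\le\varepsilon/X$. Otherwise, (5.3), $\nu\ge0$ and Lemma 5.2(ii) give
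$$
\lambda X\le\varepsilon+\frac{\lambda\gamma^2}2\le\varepsilon+\frac{\varepsilon^2}{2\rho^2\lambda}\le\varepsilon+\frac{\varepsilon X}{2\rho^2},
$$
which proves the claim. Since $\partial_t(\bar f+\lambda\bar g)=-p+|X'|(\lambda-\varepsilon/X)$, we get $p\le\varepsilon/\rho+C_\Delta\varepsilon/(2\rho^2)$. This contradicts (5.2).

We next exclude $0<t<8$. There $X$ is constant, so (5.3) and Lemma 5.2(iii) give
$$
p\le\varepsilon/\rho+\lambda\,\partial_t\Gamma\le(1+4C_1A)\varepsilon/\rho .
$$
This also contradicts (5.2).

Hence $t\ge8$. Feasibility of $z$ now gives $64a_ih_i(u_i)\le\Gamma\le\nu+r$, so $h_i(u_i)\le1/8$. By Lemma 5.1(i),
$$
\big\|y_i'-\tfrac32t\beta_ie_{\pi_i(T_i)}\big\|\le t\beta_i/2 .
$$
Moreover, $I\le3+2\Delta/\varepsilon$ implies $\varepsilon^2I\le4$. Thus $\|\tilde y-y_i'\|\le\varepsilon\le2/\sqrt I\le t\beta_i/4$. It follows that $\tilde y_{\pi_i(T_i)}\ge\frac34t\beta_i$ and $\|\tilde y\|\le\frac94t\beta_i$. $\square$

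A method learns the indices of that chain only one at a time.

**Proposition 5.1.** *Let $\varepsilon\le\min\{1,1/(2\Delta)\}$, let $1\le A\le\Delta/(C_*\varepsilon)$ be an integer, and let $\alpha>0$. Take $n_0\ge T_I+4R^2T_I^3/\alpha$ and independent uniformly random injections $\pi_1,\dots,\pi_I$. Then, for every first-order method and every $\nu\in[0,1]$,*
$$
\Pr\Big[N(\nu)\le\frac{2A^2}{\nu+r}\Big]\le\alpha .
$$

*Proof.* Take $i$ from Lemma 5.4 and write $T=T_i$ and $\pi=\pi_i$. Then $T$ is even and $T/2>2A^2/(\nu+r)$. Condition on the seed and on all other injections.

Call $l\in[n_0]$ *heavy* at a point if
$$
|(y_i)_l|>\frac{\|y_i\|}{2R\sqrt T}\qquad\text{or}\qquad|(y_i')_l|>\frac{\|y_i'\|}{2R\sqrt T}.
$$
This notion is unchanged by rescaling the blocks. At most $8R^2T$ indices are heavy at any point.

Consider a simulated run in which query $k$, for $k\le T/2$, is answered with $h_i$ replaced by $h_i^{(k)}$. Its $k$th query is determined by $\pi(1),\dots,\pi(k-1)$. Given these values, each $\pi(j)$ with $j\ge k$ is uniform on more than $n_0-T$ indices. It is therefore heavy at that query with probability at most $8R^2T/(n_0-T)$. A union bound over $k$ and $j$ shows that, except with probability $4R^2T^3/(n_0-T)\le\alpha$, no $\pi(j)$ with $j\ge k$ is heavy at query $k$, for any $k\le T/2$.

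On this event every simulated answer is the true answer. For $t>0$ this is Lemma 5.1(iii), and for $t\le0$ the answer does not depend on $\pi$. By induction, the first $T/2$ true and simulated queries coincide. In particular, $\pi(T)$ is heavy at none of them. Since $2R\sqrt T>3$, Lemma 5.4 shows that none of them is an $\varepsilon$-KKT point. $\square$

The distribution of instances in Proposition 5.1 does not depend on $\nu$. Two choices of $A$ now give the lower bounds.

**Theorem 5.1 (Optimality).** *Given $L,\Delta>0$, there are $c,\varepsilon_0>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$ and every randomized first-order method. The instances below are smooth and satisfy Assumption 1.1 with $M=2\sqrt{L(1+\Delta)}$.*

*(i) There is an instance on which, for $\nu$ uniform on $[0,1]$,*
$$
\Pr\Big[N(\nu)>\frac c{\delta\varepsilon^2}\Big]>\delta\quad\text{for all }\delta\in\big[e^{-\Delta/(2\varepsilon)},\tfrac12\big],\qquad\text{and}\qquad\mathbb E\,N(\nu)\ge\frac c{\varepsilon^3}.
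$$

*(ii) There is an instance on which $N(0)>c\,e^{\Delta/\varepsilon}$ with probability at least $0.99$.*

*Proof.* (i) Take $A=\lfloor\Delta/(2C_*\varepsilon)\rfloor$. For small $\varepsilon$ we have $A\ge\Delta/(4C_*\varepsilon)$, and (5.2) gives $r\le e^{-\Delta/(2\varepsilon)}$. Apply Proposition 5.1 with $\alpha=r/2$. By Fubini's theorem, the injections can be fixed so that $N(\nu)\le2A^2/(\nu+r)$ has probability at most $r/2$ over $\nu$ and the seed.

Put $K:=2A^2/3$, and let $\delta$ lie in the stated range. For $\nu\le2\delta$ we have $\nu+r\le3\delta$. Hence
$$
\Pr[N(\nu)>K/\delta]\ge2\delta-r/2>\delta .
$$
Integrating this tail gives
$$
\mathbb E\,N(\nu)\ge\int_{2K}^{Ke^{\Delta/(2\varepsilon)}}\frac Ks\,ds=K\Big(\frac\Delta{2\varepsilon}-\ln2\Big).
$$
Both claims follow, since $K\ge\Delta^2/(24C_*^2\varepsilon^2)$.

(ii) Take $A=1$, $\nu=0$ and $\alpha=0.01$, and fix the injections by averaging. Then $2A^2/r=2e^{-C_*}e^{\Delta/\varepsilon}$. $\square$

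**Remark 5.1 (The hard instances are regular).** The function $\Gamma$ is positively homogeneous of degree two. If $\nabla\bar g=0$, then $\Gamma=0$, by Euler's identity when $t>0$ and by Lemma 5.2(ii) when $t\le0$. So all critical values of $g$ are negative. For every $\nu\in[0,1]$, the linear independence constraint qualification therefore holds at every feasible point. By compactness, the uniform surrogate Slater condition of [1] holds as well. Knowing that these conditions hold, without a bound on the margin, does not improve any of the four orders.

## 6. Conclusion

For constrained DC problems with a strictly feasible starting point, we determined how the cost of an $\varepsilon$-KKT point is distributed over the constraint threshold. The optimal number of outer iterations has median $\Theta(\varepsilon^{-2})$, mean $\Theta(\varepsilon^{-3})$ and maximum $\Theta(e^{\Delta/\varepsilon})$. One method attains all three without a constraint qualification.

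The lower bounds count evaluations of the smooth data and use instances whose dimension is exponential in $1/\varepsilon$. They do not address fixed dimension or the optimal number of component updates.
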